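\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{The Optimal Rejection Rate for Networks of Partially Informative Classifiers: Making the Crowd Wiser Than Its Best Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a peer-to-peer network that must identify a class from streaming, possibly correlated data, when each local classifier covers only some of the $m$ classes. The min-rule of Yao and Sundaram rejects a false class at the rate of the best single agent. We give a rule with messages of the same order of size and compute its exact rate, which is never smaller and can be larger by an arbitrary factor. For calibrated classifiers, we prove that this rate is optimal on every instance among all rules that are not exponentially overconfident, including centralized ones. The rule also needs asymptotically the fewest samples for a prescribed error probability. We show that, in the worst case, order $m$ bits per time step are necessary to improve on the min-rule. Finally, given a positive lower bound on calibrated posteriors, we show that it generically suffices to cover every class rather than every pair of classes.
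\end{abstract}

\section{INTRODUCTION}
Networks of cameras, robots, and wearable sensors often run a small classifier on each device. Such a classifier is trained on a few classes and reports posterior probabilities for those classes alone. Since the devices observe the same scene, their data are typically correlated, and no device knows how.

Yao and Sundaram \cite{YS} showed that these agents can learn the true class together. Their algorithm uses the min-rule of \cite{MRS}, and their main theorem states that every agent rejects a false class $\theta$ at an exponential rate of at least $R(\theta)$, the highest score of any one agent against $\theta$. This guarantee does not grow when a hundred equally good agents join the network. It also requires each pair of classes to be known to some agent, so the number of small classifiers is quadratic in the number of classes.

A larger rate is not automatically an improvement. Scala et al.\ \cite{Scala} observed that raising all beliefs to a power multiplies the rejection rate without changing a single decision. Rates can be compared only if a small belief on a class is actual evidence against it. This leads to our question: how fast can the network reject a false class with beliefs that remain trustworthy under every correlation, and how much communication does this take?

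\subsection*{Contributions}
We replace $R(\theta)$ by a quantity $G(\theta)$ that we call the crowd score. It is the maximum of a concave function over a simplex, whereas $R(\theta)$ is, in the setting of \cite{YS}, the maximum of the same function over the vertices. We give a distributed rule whose rejection rate equals $G(\theta)$ under the assumptions of \cite{YS}. Each message consists of $m$ numbers and $m$ bits. The ratio $G(\theta)/R(\theta)$ is unbounded already for three agents.

For calibrated classifiers, we prove a matching converse. Call a rule reliable if it gives the true class a belief below $e^{-\lambda t}$ with probability at most $e^{-\lambda t+o(t)}$. The min-rule and our rule are both reliable, and no reliable rule exceeds $G(\theta)$ on any instance. The same score determines the optimal expected number of samples at a small error probability.

We then prove that the linear dependence of the message size on $m$ is necessary. On a family of instances with $n$ agents, $O(m)$ bits per step give almost $n$ times the rate of the min-rule, while $o(m)$ bits give no asymptotic gain for the hardest class.

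Finally, when a positive lower bound on the calibrated posteriors is known, we find a necessary and sufficient condition for learning. It generically holds with a linear number of agents.

\subsection*{Related Literature}
\subsubsection*{Distributed non-Bayesian social learning}
With complete likelihood functions, log-linear pooling rejects a false class at a weighted average of the agents' Kullback--Leibler (KL) divergences \cite{LJS}, and the min-rule attains their maximum \cite{MRS}. For independent agents, reweighted log-linear rules attain the centralized error exponent \cite{HW,BKMS}; see \cite{Scala} for finer asymptotics. These rules add log-likelihood ratios, and so count a signal shared by $n$ agents $n$ times. We assume neither independence nor complete likelihoods. Theorem~\ref{thm:other} also gives the optimal reliable rate when either is available.

\subsubsection*{Distributed classification}
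Social learning with trained classifiers is studied in \cite{BVMS,HKS}, where the agents share one label set. The closest work is \cite{YS}, which introduced the model used here and showed that agents who do not know the true class can help to reject false ones. We show that they can help even when their scores in the sense of \cite{YS} are zero.

\subsubsection*{Testing by betting}
Our statistical tools come from this literature. Nonnegative statistics of mean at most one, called e-values, can be averaged under arbitrary dependence \cite{VW}. The best average is a log-optimal portfolio \cite{CT}, and its growth is dual to a minimum KL divergence \cite{LRR1}. E-values for constrained hypotheses are described in \cite{Clerico,LRR2}. For centralized tests, sublinear portfolio regret yields optimal growth and rejection times \cite{WSJ}, and general lower bounds on stopping times appear in \cite{ARR}. Our weight update is the Soft-Bayes algorithm \cite{OLL}, with delays handled by interleaving as in \cite{WO}. Reverse hypercontractivity was used for converses in distributed testing in \cite{LHV,ST}.

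We do not claim these tools. What we add is the optimal rate for partially informative classifiers, a network protocol that attains it, the resulting condition for learning, and the lower bound on communication.

\section{PROBLEM FORMULATION}
\subsection{Observation and Agent Model}
Let $\Theta$ be a set of $m\ge2$ classes. Agents $1,\dots,n$ communicate over a fixed, connected, undirected graph. At time $t$, agent $i$ observes a point $x_{i,t}$ of a finite set $\X$. Under class $\theta$, the profiles $x_t=(x_{1,t},\dots,x_{n,t})$ are i.i.d.\ over time with an arbitrary joint law $P_\theta$, whose marginals are $p_i(\cdot|\theta)$. The true class is $\theta^*$. We write $P^*=P_{\theta^*}$, and use $\Prob^*$ and $\E^*$ for probability and expectation under it. Logarithms are natural.

Agent $i$ knows a nonempty set $\Theta_i\subseteq\Theta$ of classes, and $\bigcup_i\Theta_i=\Theta$. Its classifier has priors $p_i(\theta)>0$ and returns posteriors $p_i(\theta|x)>0$, both summing to one over $\Theta_i$. For $\theta,\phi\in\Theta_i$, let
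\begin{equation}
r_i^\theta(x)=\frac{p_i(\theta|x)}{p_i(\theta)},\qquad
L_i^{\phi,\theta}(x)=\frac{r_i^\phi(x)}{r_i^\theta(x)}.
\end{equation}
We also view these as functions of a profile through its $i$th entry. The agents know a number $\beta\in[0,1)$ such that $r_i^\theta(x)>\beta$ for all $i,\theta,x$. The choice $\beta=0$ is always valid and is the setting of \cite{YS}.

The graph, the sets $\Theta_i$, the priors, and $\beta$ are fixed. A \emph{model} specifies $\X$, the classifiers, and the laws $P_\theta$. A \emph{rule} computes probability vectors $\mu_{i,t}$ on $\Theta$ from the classifier outputs of all agents up to time $t$, possibly with independent randomness and without other knowledge of the model. Centralized rules are included. We use two assumptions, and never need both at once.

\begin{assumption}[Global Identifiability]\label{as:id}
Every pair of classes is contained in some $\Theta_i$. For all $i$ and all distinct $\theta,\phi\in\Theta_i$, the discriminative score $D_i(\theta,\phi)=\E_\theta\log L_i^{\theta,\phi}$ is positive.
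\end{assumption}

\begin{assumption}[Calibration]\label{as:cal}
For each $i$ there is a distribution $p_i(\cdot)$ on $\X$, not known to the agents, such that $p_i(x|\theta)=r_i^\theta(x)p_i(x)$ for all $\theta\in\Theta_i$.
\end{assumption}

Assumption~\ref{as:id} collects the assumptions on the classifiers in \cite{YS}. Assumption~\ref{as:cal} is Bayes' formula, which \cite{YS} uses to derive its local update. It places no restriction on $p_i(\cdot|\theta)$ for $\theta\notin\Theta_i$, or on the dependence between agents.

\begin{definition}\label{def:rel}
A rule is \textbf{reliable} if, in every calibrated model, for every class $\theta$, agent $i$, and $\lambda>0$,
\begin{equation}
\limsup_{t\to\infty}\frac1t\log\Prob_\theta\big(\mu_{i,t}(\theta)\le e^{-\lambda t}\big)\le-\lambda .
\end{equation}
\end{definition}

An exact Bayesian posterior with uniform prior satisfies this inequality, because $\E_\theta[1/\mu_t(\theta)]\le m$. The definition asks a rule to match this property to first order in the exponent.

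\subsection{Quality of Classifiers}
Let $\A(\theta)=\{(i,\phi):\theta,\phi\in\Theta_i\}$, where $\phi=\theta$ is allowed, and let $N_\theta=|\A(\theta)|$. The best individual score against $\theta$ is
\begin{equation}\label{eq:R}
R(\theta)=\max_{(i,\phi)\in\A(\theta)}\E^*\log L_i^{\phi,\theta}.
\end{equation}
If $\theta^*\notin\Theta_i$, the terms of agent $i$ are the confusion scores of \cite{YS}. If $\theta^*\in\Theta_i$, they equal $D_i(\theta^*,\theta)-D_i(\theta^*,\phi)$, which under either assumption is largest at $\phi=\theta^*$. Thus the main theorem of \cite{YS} says that, under Assumption~\ref{as:id}, the min-rule satisfies
\begin{equation}\label{eq:YS}
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\ge R(\theta)\quad\text{a.s.}
\end{equation}
for all $i$ and all $\theta\ne\theta^*$.

For $a=(i,\phi)\in\A(\theta)$, define the \emph{evidence function}
\begin{equation}\label{eq:e}
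e_a^\theta=\frac{r_i^\phi-\beta}{(1-\beta)\,r_i^\theta}>0 .
\end{equation}
For $\beta=0$ this is just $L_i^{\phi,\theta}$. A \emph{mixture} is a convex combination of the functions $e_a^\theta$, $a\in\A(\theta)$.

\begin{definition}
The \textbf{crowd score} against $\theta$ is
\begin{equation}\label{eq:G}
G(\theta)=\max_{v}\ \E^*\log\sum_{a\in\A(\theta)}v_a\,e_a^\theta ,
\end{equation}
where $v$ ranges over the probability vectors on $\A(\theta)$.
\end{definition}

Since the posteriors sum to one,
\begin{equation}\label{eq:mix}
\frac1{r_i^\theta}=\sum_{\psi\in\Theta_i}p_i(\psi)e_{(i,\psi)}^\theta,\qquad
L_i^{\phi,\theta}=(1-\beta)e_{(i,\phi)}^\theta+\frac{\beta}{r_i^\theta}.
\end{equation}
Hence every $L_i^{\phi,\theta}$ is a mixture, including the constant $L_i^{\theta,\theta}=1$. It follows that
\begin{equation}\label{eq:GR}
G(\theta)\ge R(\theta)\ge0 .
\end{equation}
The agents do not need to know either score.

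\section{Proposed Learning Rules}
The min-rule accumulates evidence over time at each agent and then compares agents. We reverse this order: the network mixes the evidence from each sample, and then accumulates the mixtures over time. We first explain how each agent learns its mixing weights, and then how the evidence is pooled.

During a one-time setup, the agents choose a rooted spanning tree of depth $h$. Each agent $i$ learns $h$, its own depth $d_i$, and the numbers $N_\theta$. Let $\tau=2h+1$.

\subsection{Local Update}
Agent $i$ holds a weight $w_{a,s}(\theta)$ for each $a=(i,\phi)\in\A(\theta)$ and each sample $s$. The samples are divided into consecutive epochs $j=0,1,\dots$ of length $\tau4^j$. For the first $\tau$ samples of an epoch, $w_{a,s}(\theta)=1/N_\theta$. Within epoch $j$, the weights then follow the Soft-Bayes recursion
\begin{equation}\label{eq:w}
w_{a,s+\tau}(\theta)=w_{a,s}(\theta)\left(1-\eta+\eta\,\frac{e_a^\theta(x_s)}{\hat g_s(\theta)}\right),
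\end{equation}
where $\eta=1/(1+2^j\sqrt{N_\theta})$ and $\hat g_s(\theta)$ is the pooled evidence defined below. This recursion suits a network because it needs no normalization. The only nonlocal quantity in it is the number $\hat g_s(\theta)$.

Agent $i$ also keeps the products
\begin{equation}
\Lambda_{i,s}(\theta)=\prod_{\ell\le s}r_i^\theta(x_{i,\ell}),\qquad\theta\in\Theta_i .
\end{equation}
It \emph{flags} $\theta\in\Theta_i$ at sample $s$ if $\Lambda_{i,s}(\theta)<\max_{\phi\in\Theta_i}\Lambda_{i,s}(\phi)$.

\subsection{Global Update}
Fix a precision $\delta\in[0,1]$. Let $\lceil y\rceil_\delta$ denote $y$ rounded up to a multiple of $\delta/n$, with $\lceil y\rceil_0=y$. For each $\theta\in\Theta$, agent $i$ computes
\begin{multline}\label{eq:u}
u_{i,s}(\theta)=\Big\lceil\sum_{\phi:(i,\phi)\in\A(\theta)}w_{(i,\phi),s}(\theta)\,e_{(i,\phi)}^\theta(x_s)\\
+\sum_{k\text{ child of }i}u_{k,s}(\theta)\Big\rceil_\delta
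\end{multline}
at time $s+h-d_i$ and sends it to its parent. The values of its children were sent one step earlier, so they are available. The value at the root is $\hat g_s(\theta)$. It is passed down the tree and reaches every agent by time $s+2h<s+\tau$, in time for \eqref{eq:w}. One further bit per class travels the same way and records whether any agent flagged that class.

Every agent can now form
\begin{equation}\label{eq:W}
W_s(\theta)=\prod_{\ell\le s}\frac{\hat g_\ell(\theta)}{1+\delta},\qquad
\nu_s(\theta)=\min\Big\{1,\frac1{W_s(\theta)}\Big\}.
\end{equation}
There is one \emph{exception}: if $W_s(\phi)>s$ for all $\phi\in\Theta$, then $\nu_s(\theta)$ is set to $1$ for every class that no agent flagged at sample $s$. This handles uncalibrated classifiers, whose outputs may contradict every class. The global beliefs are uniform for $t\le\tau$, and afterwards
\begin{equation}\label{eq:mu}
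\mu_{i,t}(\theta)=\frac{\nu_{t-\tau}(\theta)}{\sum_{\phi\in\Theta}\nu_{t-\tau}(\phi)}.
\end{equation}

Algorithm~\ref{alg} summarizes these steps. Each tree link carries $m$ numbers and $m$ bits per step in each direction. Let $M\ge1$ be the largest value of an evidence function. The weights for each class sum to at most one (Lemma~\ref{lem:regret}), so all transmitted numbers lie in $[0,M+\delta]$. For $\delta>0$, a message therefore takes $O(m\log(2nM/\delta))$ bits.

\begin{algorithm}
\caption{Evidence pooling at agent $i$}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} posteriors $p_i(\cdot|x_{i,t})$ at each time $t$
\STATE {\bfseries Initialization:} $W_0(\theta)=1$ and uniform beliefs; steps with a sample index below $1$ are skipped
\FOR{$t=1,2,\dots$}
\STATE Evaluate the evidence functions and flags of sample $t$
\STATE Set the weights of sample $t$ by a restart or by \eqref{eq:w}
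\STATE For sample $t-h+d_i$, compute \eqref{eq:u}, merge the flags with those of the children, and send both to the parent
\STATE For sample $t-h-d_i$, send $\hat g$ and the merged flags of the root to the children
\STATE Compute $\mu_{i,t}$ by \eqref{eq:W}, the exception, and \eqref{eq:mu}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of Convergence}
We state the results here and prove them in the Appendix. We begin with the algorithm of \cite{YS}. Its local belief $\pi_{i,t}(\theta)$ is proportional to $\Lambda_{i,t}(\theta)$ for $\theta\in\Theta_i$, and to $\max_{\phi\in\Theta_i}\Lambda_{i,t}(\phi)$ otherwise. Its global beliefs start uniform, and $\mu_{i,t}(\theta)$ is proportional to the minimum of $\pi_{i,t}(\theta)$ and the beliefs $\mu_{j,t-1}(\theta)$ of agent $i$ and its neighbors.

\begin{lemma}\label{lem:min}
The min-rule is reliable. In every model it satisfies $\limsup_t-t^{-1}\log\mu_{i,t}(\theta)\le R(\theta)$ a.s.
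\end{lemma}

The bound \eqref{eq:YS} is therefore exact, and a better rate requires a different rule. The next result shows that our rule is also reliable, in a form that holds at all times simultaneously.

\begin{theorem}\label{thm:rel}
Under Assumption~\ref{as:cal}, Algorithm~\ref{alg} satisfies, for all $\delta\in[0,1]$ and $\alpha\in(0,1)$,
\[
\Prob^*\big(\mu_{i,t}(\theta^*)\le\alpha/m\text{ for some }i,t\big)\le\alpha .
\]
\end{theorem}

We now state the main result.

\begin{theorem}\label{thm:main}
Consider any agent $i$ and any false class $\theta$.

(i) If Assumption~\ref{as:id} or Assumption~\ref{as:cal} holds, then Algorithm~\ref{alg} with $\delta=0$ satisfies
\begin{equation}
\lim_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}=G(\theta)\quad\text{a.s.}
\end{equation}
Under Assumption~\ref{as:cal} and with $\delta>0$, the lower limit is at least $G(\theta)-\delta$ a.s.

(ii) If Assumption~\ref{as:cal} holds, then every reliable rule satisfies
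\begin{equation}
\limsup_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\le G(\theta)\quad\text{a.s.}
\end{equation}

(iii) Let $L=L_k^{\phi,\theta}$ attain the maximum in \eqref{eq:R}. Then $G(\theta)>R(\theta)$ if and only if $\E^*[e_a^\theta/L]>1$ for some $a\in\A(\theta)$. Under Assumption~\ref{as:cal}, this holds whenever $\theta^*\in\Theta_k$ and another agent, whose data are independent of those of $k$, has a positive term in \eqref{eq:R}.
\end{theorem}

Part (i) and \eqref{eq:GR} improve \eqref{eq:YS} with no additional assumption on the model. Part (ii) shows that, for calibrated classifiers, one algorithm is optimal on all instances at once. It adapts both to the correlation between the agents and to the behavior of each classifier on classes it has never seen.

Under calibration, Theorem~\ref{thm:main} does not require pairs of classes to be covered. The next result says exactly what is required instead.

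\begin{corollary}\label{cor:id}
Suppose Assumption~\ref{as:cal} holds, $\beta>0$, and $\delta=0$.

(i) If for every $\theta\ne\theta^*$ some $(i,\phi)\in\A(\theta)$ has $\E^*L_i^{\phi,\theta}\ne1$, then under Algorithm~\ref{alg} all beliefs on $\theta^*$ tend to one a.s. Otherwise a false class has law $P^*$ in a calibrated model with the same classifiers, so no rule learns the truth in both cases.

(ii) Suppose the sets $\Theta_i$ partition $\Theta$ into $n\ge2$ blocks of size at least two, and for each $i$ the laws $p_i(\cdot|\theta)$, $\theta\in\Theta_i$, are distinct. Then the condition in (i) holds for Lebesgue-almost every choice of the marginals $p_i(\cdot|\theta^*)$ with $\theta^*\notin\Theta_i$. For almost every such choice, the min-rule a.s.\ keeps its beliefs on some false class bounded away from zero.
\end{corollary}

Intuitively, a calibrated classifier must produce certain averages under each of its classes. An agent who sees other averages can reject all of its classes, including its favorite.

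We next express the gain in terms of error probability. A sequential procedure is \emph{$\alpha$-correct} if, in every calibrated model and under every class, it stops and declares a wrong class with probability at most $\alpha$. Our procedure runs Algorithm~\ref{alg} with $\delta=0$ and discards $\theta$ permanently once $W_{t-\tau}(\theta)\ge1/\alpha$. It stops at the first time $T_\alpha$ at which at most one class is left, and declares that class (any class if none is left).

\begin{theorem}\label{thm:stop}
This procedure is $\alpha$-correct. If Assumption~\ref{as:cal} holds and $G_{\min}=\min_{\theta\ne\theta^*}G(\theta)>0$, then
\[
\lim_{\alpha\to0}\frac{\E^*T_\alpha}{\log(1/\alpha)}=\frac1{G_{\min}} .
\]
Moreover, for $\alpha<1/2$, the stopping time $T$ of any $\alpha$-correct procedure based on the classifier outputs satisfies
\[
\E^*T\ge\frac{1-2\alpha}{G_{\min}}\log\frac{1-\alpha}{\alpha}.
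\]
\end{theorem}

We now turn to communication. In a \emph{distributed} rule, the messages and beliefs of an agent depend only on its own data, the random seeds, and the messages it has received. The rule \emph{uses $b$ bits per step} if, for all $t$ and all seeds, the record of all messages up to time $t$ has at most $2^{bt}$ possible values.

Fix $n\ge2$ and distinct $p,q\in(0,1)$, and let $\beta=0$. The model $\mathcal M_m$ has classes $\theta_0=\theta^*,\theta_1,\dots,\theta_{m-1}$ and $\X=\{0,1\}^{m-1}$. All bits of all agents are independent and Bernoulli$(p)$, except that under $\theta_k$, $k\ge1$, the $k$th bit of each agent is Bernoulli$(q)$. Each agent has the Bayes classifier for all $m$ classes, with uniform prior. Let $R_0$ and $G_0$ be the two scores in $\mathcal M_2$. In every $\mathcal M_m$, the min-rule rejects each false class at rate $R_0$.

\begin{theorem}\label{thm:bits}
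For fixed $\delta>0$, Algorithm~\ref{alg} uses $O(m)$ bits per step in $\mathcal M_m$ and rejects every false class at rate at least $G_0-\delta$. Conversely, for every $\lambda>R_0$ there is $c=c(n,p,q,\lambda)>0$ such that the following holds for all $m$. If a reliable distributed rule uses $c(m-1)$ bits per step, then for each agent $i$, with positive probability in $\mathcal M_m$,
\[
\min_{k\ge1}\ \liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta_k)}{t}\le\lambda .
\]
\end{theorem}

The converse allows any graph and arbitrary interaction. Section~\ref{sec:ex} shows that $G_0/R_0$ can be arbitrarily close to $n$.

Finally, the agents may know more about the model than we have assumed. For a given family of models, we require the inequality of Definition~\ref{def:rel} in the models of that family. We call a rate \emph{optimal} if one such rule attains it a.s.\ in every model of the family, and every such rule has upper limit at most that rate a.s.

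\begin{theorem}\label{thm:other}
In both cases below, the optimal rate is attained by a variant of Algorithm~\ref{alg} with $m$ numbers and $m$ bits per message.

(i) For calibrated models with independent agents, the optimal rate is $\sum_{i:\theta\in\Theta_i}G_i(\theta)$, where $G_i$ is the crowd score of agent $i$ alone. If $\theta^*\in\Theta_i$, then $G_i(\theta)=D_i(\theta^*,\theta)$.

(ii) Fix $\X$ and allow rules to read the raw data. For $\theta\in\Theta_i$, let $C_i(\theta)$ be a known polytope of distributions on $\X$ that contains one of full support. For the models with $p_i(\cdot|\theta)\in C_i(\theta)$ whenever $\theta\in\Theta_i$, the optimal rate is
\[
\min\{\KL(P^*\|Q):Q_i\in C_i(\theta)\text{ for all }i\text{ with }\theta\in\Theta_i\},
\]
where $Q_i$ is the $i$th marginal of $Q$.
\end{theorem}

Singletons $C_i(\theta)$ give the known-likelihood model of \cite{MRS}. The constraints $\E_\theta L_i^{\phi,\theta}=1$, $\phi\in\Theta_i$, describe an agent who knows its calibrated classifier on all of $\X$. The constraints $\E_\theta\log L_i^{\theta,\phi}\ge0$ describe one who knows only that its discriminative scores are nonnegative.

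\section{Examples}\label{sec:ex}
The classifiers below are calibrated, and the first two examples use $\beta=0$.

\subsection{Equally Good Agents}
Take $\mathcal M_2$ with $p=\epsilon$ and $q=\epsilon^2$. The ratio $L_i^{\theta_0,\theta_1}$ equals $1/\epsilon$ on input $1$ and $1/(1+\epsilon)$ on input $0$. Hence $R_0\le\epsilon\log(1/\epsilon)$. The average of the $n$ ratios is at least $1/(n\epsilon)$ if some agent sees a $1$, and equals $1/(1+\epsilon)$ otherwise. Therefore
\[
G_0\ge\big(1-(1-\epsilon)^n\big)\log\frac1{n\epsilon}-\epsilon ,
\]
and $G_0\ge(n-o(1))R_0$ as $\epsilon\to0$. The network approaches the rate $nR_0$ of a centralized Bayesian observer, although it is never told that the agents are independent.

\subsection{An Agent with Zero Scores}
Let $\Theta_1=\{\theta_1,\theta_2\}$, $\Theta_2=\{\theta_1,\theta_3\}$, $\Theta_3=\{\theta_2,\theta_3\}$, and $\theta^*=\theta_1$. Each agent observes a bit, which is fair under $\theta_1$. For agents 1 and 2, its mean is $1/2+\epsilon$ under the other classes. For agent 3, its mean is $1/10$ under $\theta_2$ and $9/10$ under $\theta_3$.

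Under $\theta^*$, either nonconstant ratio $L$ of agent 3 equals $9$ or $1/9$ with equal probability. Both of its confusion scores vanish, but $\E^*\log\frac{1+L}2=\log\frac53$. For both false classes,
\[
R(\theta)=-\tfrac12\log(1-4\epsilon^2),\qquad G(\theta)\ge\log\tfrac53 .
\]
Thus $G(\theta)/R(\theta)\to\infty$ as $\epsilon\to0$. Even adding up the scores of all agents would give only $R(\theta)$.

\subsection{Fewer Agents}
If each agent knows $\kappa$ classes, covering all pairs takes at least $m(m-1)/(\kappa(\kappa-1))$ agents. For $m=1000$ and $\kappa=4$, this is $83{,}250$ agents. Under the conditions of Corollary~\ref{cor:id}(ii), $250$ agents generically suffice.

\section{Conclusions and Future Work}
We determined the optimal reliable rejection rate for a network of calibrated, partially informative classifiers with unknown correlation. A distributed rule attains it with messages linear in the number of classes, and this dependence is necessary in the worst case.

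Without calibration, Algorithm~\ref{alg} keeps the rate $G(\theta)$ under the assumptions of \cite{YS}, but we make no claim about its reliability or optimality. It also uses a fixed spanning tree, which the min-rule does not need. Attaining the crowd score with equally short messages on changing graphs, or in the presence of faulty agents, is left for future work.

\appendix

We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at one ever reaches $1/\alpha$ with probability at most $\alpha$. In particular, it is a.s.\ bounded. We omit the class $\theta$ from the notation when it is fixed.

\section*{Proof of Lemma \ref{lem:min}}
The normalizing sum in the min-rule is at most $\sum_\theta\pi_{i,t}(\theta)=1$. By induction, $\mu_{i,t}(\theta)\ge\min_j\min_{0\le s\le t}\pi_{j,s}(\theta)$. If $\theta\notin\Theta_j$, then $\pi_{j,s}(\theta)\ge1/m$. Otherwise $\pi_{j,s}(\theta)\ge\Lambda_{j,s}(\theta)/(m\max_\phi\Lambda_{j,s}(\phi))$. Hence
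\begin{equation}\label{eq:Z}
\mu_{i,t}(\theta)\ge\frac1{mZ_t},\quad
Z_t=\max_{\substack{(j,\phi)\in\A(\theta)\\0\le s\le t}}\ \prod_{\ell\le s}L_j^{\phi,\theta}(x_\ell).
\end{equation}
Since $R(\theta)\ge0$, the strong law of large numbers gives $t^{-1}\log Z_t\to R(\theta)$ a.s. This proves the upper bound.

In a calibrated model with true class $\theta$, we have $\E_\theta L_j^{\phi,\theta}=\sum_xp_j(x|\phi)=1$. Each product in \eqref{eq:Z} is then a martingale. Ville's inequality and a union bound give $\Prob_\theta(\mu_{i,t}(\theta)\le e^{-\lambda t})\le mN_\theta e^{-\lambda t}$. \qed

\section*{Proof of Theorem \ref{thm:rel}}
We first establish a deterministic property of the weights, adapting the analysis of \cite{OLL} to rounding and delay. This lemma and the next use only that the evidence functions are nonnegative and that the constant $1$ is a mixture.

\begin{applemma}\label{lem:regret}
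Fix $\theta$ and let $N=N_\theta$. For all $s$, the weights are positive and $\sum_aw_{a,s}\le1$. For every mixture $g$,
\[
\log W_s(\theta)\ge\sum_{\ell\le s}\log g(x_\ell)-\Delta_s-\delta s,
\]
where $\Delta_s=\sqrt N(1+2\log N)(\tau+4\sqrt{\tau s})$.
\end{applemma}

\begin{proof}
The weights are positive because $\eta<1$. The $n$ roundings in \eqref{eq:u} give
\begin{equation}\label{eq:round}
0<\sum_aw_{a,s}e_a(x_s)\le\hat g_s\le\sum_aw_{a,s}e_a(x_s)+\delta .
\end{equation}
The samples up to $s$ in epoch $j$ split into $\tau$ subsequences according to their residue modulo $\tau$. Fix one, relabel its samples $1,\dots,T$ with $T\le4^j$, and put $z_{a,\ell}=e_a(x_\ell)/\hat g_\ell$. Define $w_{a,T+1}$ by one more application of \eqref{eq:w}.

By \eqref{eq:round}, $\sum_aw_{a,\ell}z_{a,\ell}\le1$. Hence \eqref{eq:w} preserves the inequality $\sum_aw_{a,\ell}\le1$. Let
\[
b_a=\sum_{\ell\le T}\log(1-\eta+\eta z_{a,\ell})=\log(Nw_{a,T+1}).
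\]
Then $b_a\le\log N$, and $\sum_ab_a\le0$ by concavity of the logarithm.

Put $\bar\eta=\eta/(1-\eta)=1/(2^j\sqrt N)$. By \cite[Lemma 4]{OLL}, for every $\eta\in(0,1)$, probability vector $v$, and nonnegative vector $z$,
\begin{multline*}
\log\sum_av_az_a\le\frac1\eta\sum_av_a\log(1-\eta+\eta z_a)\\
+\max_a\log(1+\bar\eta z_a).
\end{multline*}
The terms in the maximum are nonnegative, so we may replace it by their sum. Each is at most $\log(1-\eta+\eta z_a)+\bar\eta$, because $-\log(1-\eta)\le\bar\eta$. Summing over $\ell$ with $g=\sum_av_ae_a$, we obtain
\begin{align*}
\sum_{\ell\le T}\log\frac{g(x_\ell)}{\hat g_\ell}
&\le\frac1\eta\sum_av_ab_a+\sum_ab_a+NT\bar\eta\\
&\le(1+2^j\sqrt N)\log N+2^j\sqrt N\\
&\le2^j\sqrt N(1+2\log N).
\end{align*}
Let sample $s$ lie in epoch $J$. If $J\ge1$, then $s>\tau4^{J-1}$. In all cases, therefore, $\sum_{j\le J}\tau2^j\le\tau+4\sqrt{\tau s}$. Adding over all subsequences and using $\log(1+\delta)\le\delta$ proves the lemma.
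\end{proof}

Now take $\theta=\theta^*$. For $a=(i,\phi)$, calibration gives
\[
\E^*e_a^{\theta^*}=\sum_xp_i(x)\frac{r_i^\phi(x)-\beta}{1-\beta}=1 .
\]
The weights $w_{a,s}$ depend only on samples before $s$. By \eqref{eq:round} and Lemma~\ref{lem:regret}, the conditional mean of $\hat g_s(\theta^*)$ given those samples is at most $1+\delta$. Thus $W_s(\theta^*)$ is a nonnegative supermartingale.

With or without the exception, $\min\{1,1/W_s(\phi)\}\le\nu_s(\phi)\le1$ for every $\phi$. So $\mu_{i,t}(\theta^*)\le\alpha/m$ implies $t>\tau$ and $W_{t-\tau}(\theta^*)\ge1/\alpha$. Ville's inequality completes the proof. \qed

\section*{Proof of Theorem \ref{thm:main}}
We first identify the growth rate of $W_s(\theta)$, using the classical optimality condition for portfolios \cite{CT} in the manner of \cite{WSJ}.

\begin{applemma}\label{lem:kt}
A mixture $g$ that is positive $P^*$-a.s.\ attains $G(\theta)$ if and only if $\E^*[e_a/g]\le1$ for all $a$. Moreover, $\liminf_ss^{-1}\log W_s(\theta)\ge G(\theta)-\delta$ a.s., and $s^{-1}\log W_s(\theta)\to G(\theta)$ a.s.\ if $\delta=0$.
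\end{applemma}

\begin{proof}
The derivative of $\E^*\log((1-\epsilon)g+\epsilon e_a)$ at $\epsilon=0$ is $\E^*[e_a/g]-1$, so the condition is necessary. If it holds, every mixture $g'$ satisfies $\E^*\log(g'/g)\le\log\E^*[g'/g]\le0$, so it is sufficient.

Let $g^*$ be an optimal mixture. It is positive $P^*$-a.s.\ because $G(\theta)\ge0$. Lemma~\ref{lem:regret} with $g=g^*$ and the strong law give the lower bound. For $\delta=0$, the optimality condition makes $W_s(\theta)/\prod_{\ell\le s}g^*(x_\ell)$ a nonnegative supermartingale under $\Prob^*$. It is a.s.\ bounded, which gives the matching upper bound.
\end{proof}

\emph{Part (i).} We claim that a.s., for all large $s$,
\begin{equation}\label{eq:ev}
\nu_s(\theta^*)\ge\frac1s,\quad
\nu_s(\theta)=\min\Big\{1,\frac1{W_s(\theta)}\Big\}\ \ \forall\theta\ne\theta^*.
\end{equation}
Under Assumption~\ref{as:cal}, $W_s(\theta^*)$ is a.s.\ bounded. Eventually it is at most $s$, so the exception does not apply and \eqref{eq:ev} holds.

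Suppose instead that Assumption~\ref{as:id} holds and $\delta=0$. By the strong law, $\Lambda_{i,s}(\theta^*)/\Lambda_{i,s}(\theta)\to\infty$ whenever $\Theta_i$ contains both $\theta^*$ and $\theta\ne\theta^*$. So eventually every false class is flagged and $\theta^*$ is not. This gives the second part of \eqref{eq:ev}. Also $G(\theta)\ge R(\theta)>0$, so eventually $W_s(\theta)>s$ for all false $\theta$. At such a time, either $W_s(\theta^*)\le s$, or the exception sets $\nu_s(\theta^*)=1$. This gives the first part.

By \eqref{eq:ev}, the denominator in \eqref{eq:mu} eventually lies in $[1/t,m]$. Hence
\[
-\log\mu_{i,t}(\theta)=\max\{0,\log W_{t-\tau}(\theta)\}+O(\log t),
\]
and part (i) follows from Lemma~\ref{lem:kt}.

\emph{Part (ii).} We construct a calibrated model in which the false class produces data close to $P^*$.

\begin{applemma}\label{lem:alt}
Suppose Assumption~\ref{as:cal} holds, $\theta\ne\theta^*$, and $\epsilon\in(0,1)$. There is a calibrated model on an input space $\X\cup\{\circ\}$, with unchanged classifiers on $\X$, in which class $\theta$ has a law $Q$ satisfying
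\[
\KL(P^*\|Q)\le G(\theta)-\log(1-\epsilon).
\]
\end{applemma}

\begin{proof}
Let $g^*$ be an optimal mixture and let $\tilde Q=(1-\epsilon)P^*/g^*$. By Lemma~\ref{lem:kt}, $\sum_x\tilde Q(x)e_a(x)\le1-\epsilon$ for all $a$. Since $1$ is a mixture, $\tilde Q$ has mass less than one. Obtain $Q$ by placing the missing mass on $(\circ,\dots,\circ)$. Then $\KL(P^*\|Q)=G(\theta)-\log(1-\epsilon)$.

It remains to calibrate the classifiers. Fix $i$ with $\theta\in\Theta_i$, and for $\phi\in\Theta_i$ put
\[
c_\phi=1-\sum_x\tilde Q(x)e_{(i,\phi)}(x)\ge\epsilon,\qquad
c=\sum_{\phi\in\Theta_i}p_i(\phi)c_\phi .
\]
Define $p_i'(x)=\tilde Q_i(x)/r_i^\theta(x)$ for $x\in\X$, and
\[
p_i'(\circ)=c,\qquad r_i^\phi(\circ)=\beta+(1-\beta)\frac{c_\phi}{c}.
\]
The first identity in \eqref{eq:mix} gives $c=1-\sum_{x\in\X}p_i'(x)$, so $p_i'$ is a distribution. We have $r_i^\phi(\circ)>\beta$ and $\sum_\phi p_i(\phi)r_i^\phi(\circ)=1$, so these numbers define a valid classifier output. Furthermore,
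\[
\sum_{x\in\X\cup\{\circ\}}p_i'(x)\frac{r_i^\phi(x)-\beta}{1-\beta}=(1-c_\phi)+c_\phi=1 .
\]
Thus $r_i^\phi p_i'$ is a distribution for every $\phi\in\Theta_i$. The distributions $Q_i$ and $r_i^\theta p_i'$ agree on $\X$, and hence also at $\circ$.

If $\theta\notin\Theta_i$, keep $p_i'=p_i$ and set $r_i^\phi(\circ)=1$. Finally, give each class $\phi\ne\theta$ a product law whose $i$th factor is $r_i^\phi p_i'$ if $\phi\in\Theta_i$, and is arbitrary otherwise. This model is calibrated.
\end{proof}

Fix $\lambda>G(\theta)$. Choose $Q$ from Lemma~\ref{lem:alt} and $\lambda'$ such that $\KL(P^*\|Q)<\lambda'<\lambda$. Let $F_t=\{\mu_{i,t}(\theta)\le e^{-\lambda t}\}$ and $S_t=\sum_{\ell\le t}\log(P^*(x_\ell)/Q(x_\ell))$. On data from $\X$, the rule behaves identically in the two models. Therefore
\[
\Prob^*\big(F_t\cap\{S_t\le\lambda't\}\big)\le e^{\lambda't}\,\Prob_Q(F_t)\le e^{-(\lambda-\lambda')t+o(t)},
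\]
where the last step uses reliability. These probabilities are summable, and $S_t\le\lambda't$ eventually a.s. By the Borel--Cantelli lemma, a.s.\ only finitely many $F_t$ occur. Letting $\lambda$ decrease to $G(\theta)$ along a sequence proves (ii).

\emph{Part (iii).} Since $L$ is a mixture, the equivalence is Lemma~\ref{lem:kt}. For the last claim, $L'=L_k^{\theta^*,\theta}$ also attains $R(\theta)$, and calibration gives $\E^*[1/L']=1$. Let $L''$ be a ratio of the other agent with $\E^*\log L''>0$. By independence and Jensen's inequality, $\E^*[L''/L']=\E^*L''>1$. As $L''$ is a mixture, $L'$ violates the optimality condition. Hence $G(\theta)>R(\theta)$. \qed

\section*{Proof of Corollary \ref{cor:id}}
Suppose $G(\theta)=0$. Then the constant $1$ is an optimal mixture, so $\E^*e_a\le1$ for all $a$. For each $i$ with $\theta\in\Theta_i$, \eqref{eq:mix} with $\phi=\theta$ writes $1$ as a convex combination of the $e_{(i,\psi)}$. All its coefficients are positive because $\beta>0$. Hence $\E^*e_a=1$ for all $a$, and so $\E^*L_i^{\phi,\theta}=1$ for all $(i,\phi)\in\A(\theta)$. The condition in (i) therefore implies $G(\theta)>0$ for every false class, and Theorem~\ref{thm:main} gives learning.

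Suppose the condition fails at $\theta$. For $i$ with $\theta\in\Theta_i$, put $p_i'=p_i(\cdot|\theta^*)/r_i^\theta$. Then $r_i^\phi p_i'$ has mass $\E^*L_i^{\phi,\theta}=1$ for each $\phi\in\Theta_i$. Averaging with the weights $p_i(\phi)$ shows that $p_i'$ also has mass one. Keep $p_i'=p_i$ for the other agents. Give $\theta$ the law $P^*$, and give the other classes product laws as in Lemma~\ref{lem:alt}. This is the required model.

For (ii), if $\theta\neq\theta^*$ lies in the block $\Theta_i$ of $\theta^*$, then $\E^*L_i^{\theta^*,\theta}\ge e^{D_i(\theta^*,\theta)}>1$. In any other block, $L_i^{\phi,\theta}$ is not identically one for $\phi\ne\theta$. So each of the equations $\E^*L_i^{\phi,\theta}=1$ and $\E^*\log L_i^{\phi,\theta}=0$ confines $p_i(\cdot|\theta^*)$ to a null subset of the simplex. Outside these finitely many sets, the condition in (i) holds.

Outside the same sets, a block $\Theta_i$ not containing $\theta^*$ has a unique maximizer $\theta$ of $\E^*\log r_i^\theta$. For this class, the logarithm of each product in \eqref{eq:Z} is identically zero or is a random walk with negative drift. Thus $\sup_tZ_t<\infty$ a.s., and \eqref{eq:Z} proves the claim about the min-rule. \qed

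\section*{Proof of Theorem \ref{thm:stop}}
A wrong declaration requires $\theta^*$ to be discarded. By Ville's inequality, this has probability at most $\alpha$.

Fix $0<\epsilon<G_{\min}/2$. For small $\alpha$ and all $s\ge\log(1/\alpha)/(G_{\min}-2\epsilon)$, we have $\Delta_s\le\epsilon s$ for every class. If $T_\alpha>s+\tau$, then $W_s(\theta)<1/\alpha$ for some false $\theta$. By Lemma~\ref{lem:regret}, an optimal mixture $g^*$ for that class then satisfies $\sum_{\ell\le s}\log g^*(x_\ell)<(G(\theta)-\epsilon)s$. Hoeffding's inequality gives $\Prob^*(T_\alpha>s+\tau)\le me^{-\gamma s}$, with $\gamma>0$ independent of $\alpha$. Summing over $s$,
\[
\E^*T_\alpha\le\frac{\log(1/\alpha)}{G_{\min}-2\epsilon}+O(1).
\]

The lower bound is the standard change of measure (see \cite{ARR}), applied to Lemma~\ref{lem:alt}. We may assume $\E^*T<\infty$. Take $Q$ from that lemma for a class attaining $G_{\min}$, and let $F$ be the event that the procedure stops and declares $\theta^*$. Then $\Prob^*(F)\ge1-\alpha$ and $\Prob_Q(F)\le\alpha$. Wald's identity and the data processing inequality give
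\[
\E^*T\cdot\KL(P^*\|Q)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha .
\]
Letting $\epsilon\to0$ in both bounds completes the proof. \qed

\section*{Proof of Theorem \ref{thm:bits}}
In $\mathcal M_m$, each evidence function is a likelihood ratio involving at most two bits. Hence $M$ is bounded independently of $m$. The evidence functions against $\theta_k$ include copies of those of $\mathcal M_2$, so $G(\theta_k)\ge G_0$. Theorem~\ref{thm:main}(i) now gives the first claim.

For the converse, we show that short messages cannot rule out that, for some $k$, the agents' $k$th bits are nearly copies of one bit.

\emph{Step 1: correlated alternatives.} For $\rho\in(0,1)$, define a law $\Gamma$ on $\{0,1\}^n$ as follows. Draw a common Bernoulli$(p)$ bit. Independently, each agent copies it with probability $\rho$, and otherwise draws a fresh Bernoulli$(p)$ bit. Define $Q$ in the same way with $q$ in place of $p$. Since $R_0$ is the KL divergence between the two Bernoulli laws, the chain rule and data processing give
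\[
\KL(\Gamma\|Q)\le\big(1+n(1-\rho)\big)R_0 .
\]
Fix $\rho$ and $\lambda'$ such that $\KL(\Gamma\|Q)<\lambda'<\lambda$, and put $K=\rho/(1-\rho)$.

Let $\Gamma^{(k)}$ and $Q^{(k)}$ be obtained from $\Prob^*$ by giving the $k$th bits of the agents the joint law $\Gamma$ or $Q$ at each time. The marginals of $Q^{(k)}$ are those of class $\theta_k$. So it is the law of the data under $\theta_k$ in a calibrated model with the same classifiers.

Suppose that the conclusion fails for agent $i$, and let
\[
F_t=\{\mu_{i,t}(\theta_k)\le e^{-\lambda t}\text{ for all }k\ge1\}.
\]
Then $\Prob^*(F_t)\to1$, while reliability gives
\begin{equation}\label{eq:contra}
\max_kQ^{(k)}(F_t)\le e^{-\lambda t+o(t)}.
\end{equation}

\emph{Step 2: the messages say little about some coordinate.} Let $Y$ consist of the seeds, the messages up to time $t$, and the indicator of $F_t$. We treat this indicator as a final message of agent $i$. Let $X_{j,k}\in\{0,1\}^t$ be the string of $k$th bits of agent $j$. Under $\Prob^*$, these strings and the seeds are mutually independent. Hence the mutual informations satisfy
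\[
\sum_{j,k}I(Y;X_{j,k})\le I\big(Y;(X_{j,k})_{j,k}\big)\le c(m-1)t+1 .
\]
So some $k$, which may depend on $t$, has $\sum_jI(Y;X_{j,k})\le ct+1$.

\emph{Step 3: correlating that coordinate changes little.} Condition on the seeds and fix a possible value $y$ of $Y$. Each message is determined by its sender's data and the earlier messages. The data consistent with $y$ therefore form a product set $U_1\times\dots\times U_n$ over the agents. Put $f_j(z)=\Prob^*(U_j|X_{j,k}=z)/\Prob^*(U_j)$. This is the density of $X_{j,k}$ given $Y=y$ with respect to its unconditional law.

Let $\xi$ be a string of $t$ independent Bernoulli$(p)$ bits. Let $T_\rho f(z)$ be the mean of $f$ when each bit of $z$ is independently kept with probability $\rho$ and otherwise resampled from Bernoulli$(p)$. The bits other than the $k$th remain independent across agents under $\Gamma^{(k)}$, so
\[
\frac{\Gamma^{(k)}(Y=y)}{\Prob^*(Y=y)}=\E\prod_jT_\rho f_j(\xi).
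\]
Reverse hypercontractivity \cite{MOS} states that, on any finite product probability space, the resampling operator satisfies $\|T_\rho f\|_{a'}\ge\|f\|_a$ for $f\ge0$, $a'<a<1$, and $\rho\le(1-a)/(1-a')$. Here $\|f\|_a=(\E f^a)^{1/a}$ and $\|f\|_0=\exp\E\log f$. Taking $a'=0$ and $a=1-\rho$, we obtain
\begin{align*}
\log\E\prod_jT_\rho f_j(\xi)&\ge\sum_j\E\log T_\rho f_j(\xi)\\
&\ge\frac1{1-\rho}\sum_j\log\E f_j(\xi)^{1-\rho}\\
&\ge-K\sum_j\E[f_j(\xi)\log f_j(\xi)].
\end{align*}
The first step is Jensen's inequality. The last is Jensen's inequality under the law with density $f_j$. Averaging over $y$ and the seeds under $\Prob^*$ gives
\[
\KL\big(\Prob^*_Y\,\big\|\,\Gamma^{(k)}_Y\big)\le K\sum_jI(Y;X_{j,k})\le K(ct+1).
\]
By data processing, the left side is at least $-\Prob^*(F_t)\log\Gamma^{(k)}(F_t)-\log2$. Once $\Prob^*(F_t)\ge1/2$, it follows that
\[
\Gamma^{(k)}(F_t)\ge\tfrac14e^{-2K(ct+1)}.
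\]

\emph{Step 4: change of measure.} By Hoeffding's inequality, the log-likelihood ratio of $\Gamma^{(k)}$ to $Q^{(k)}$ over $t$ samples exceeds $\lambda't$ with $\Gamma^{(k)}$-probability at most $e^{-\gamma t}$. The constant $\gamma>0$ depends only on $\Gamma$, $Q$, and $\lambda'$. Consequently,
\[
Q^{(k)}(F_t)\ge e^{-\lambda't}\Big(\tfrac14e^{-2K(ct+1)}-e^{-\gamma t}\Big).
\]
This contradicts \eqref{eq:contra} if $2Kc<\min\{\gamma,\lambda-\lambda'\}$. None of these constants depends on $m$. \qed

\section*{Proof of Theorem \ref{thm:other}}
\emph{Part (i).} Each agent runs \eqref{eq:w} and \eqref{eq:u} as a network of its own, with $\tau=1$ and $\delta=0$. The tree carries the product of the agents' values $\hat g_s(\theta)$, where an agent with $\theta\notin\Theta_i$ contributes $1$. This product is used in \eqref{eq:W}. By independence, $W_s(\theta^*)$ is still a supermartingale. Lemma~\ref{lem:kt}, applied to each agent, gives $s^{-1}\log W_s(\theta)\to\sum_iG_i(\theta)$. Reliability and the rate now follow as in Theorems~\ref{thm:rel} and \ref{thm:main}(i).

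For the converse, apply Lemma~\ref{lem:alt} separately to each agent with $\theta\in\Theta_i$. Give every other agent the marginal $p_i(\cdot|\theta^*)$ under $\theta$, and take product laws for all classes. In this model, class $\theta$ has a law $Q$ with $\KL(P^*\|Q)\le\sum_iG_i(\theta)-n\log(1-\epsilon)$. The proof of Theorem~\ref{thm:main}(ii) applies to this $Q$.

If $\theta^*\in\Theta_i$, then $\E^*[e^\theta_{(i,\phi)}/L_i^{\theta^*,\theta}]=\E^*e^{\theta^*}_{(i,\phi)}=1$ for all $\phi\in\Theta_i$. By Lemma~\ref{lem:kt}, $L_i^{\theta^*,\theta}$ is optimal for agent $i$, so $G_i(\theta)=D_i(\theta^*,\theta)$.

\emph{Part (ii).} For $\theta\in\Theta_i$, let
\[
B_i=\{e\in[0,\infty)^{\X}:q\cdot e\le1\text{ for all }q\in C_i(\theta)\}.
\]
This set is a polytope, since $C_i(\theta)$ has finitely many vertices and contains a law of full support. Run Algorithm~\ref{alg} with $\delta=0$, using the vertices of $B_i$ and the constant $1$ as the evidence functions of agent $i$. Let $G$ be the resulting value of \eqref{eq:G}, attained by $g^*$. Every evidence function against $\theta$ has mean at most one under $\theta$. As before, the rule is reliable and has rate $G$.

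Any $Q$ with the required marginals has $\E_Qg^*\le1$. Jensen's inequality then gives
\[
G-\KL(P^*\|Q)=\E^*\log\frac{g^*Q}{P^*}\le0 .
\]
To obtain equality, let $\tilde Q=P^*/g^*$ on the support of $P^*$, and let $\tilde Q=0$ elsewhere. By Lemma~\ref{lem:kt}, its mass $z$ is at most one, and $\tilde Q_i\cdot e\le1$ for all $e\in B_i$.

We claim that $\tilde Q_i\le q_i$ pointwise for some $q_i\in C_i(\theta)$. Otherwise a vector $e$ strictly separates $\tilde Q_i$ from the closed convex set $C_i(\theta)-[0,\infty)^{\X}$. Necessarily $e\ge0$, $e\ne0$, and $\tilde Q_i\cdot e>\max_{q\in C_i(\theta)}q\cdot e>0$. Dividing $e$ by this maximum gives an element of $B_i$ with $\tilde Q_i\cdot e>1$, a contradiction.

If $z=1$, take $Q=\tilde Q$. Otherwise take
\[
Q=\tilde Q+(1-z)\bigotimes_{i=1}^n\frac{q_i-\tilde Q_i}{1-z},
\]
with an arbitrary distribution as the $i$th factor when $\theta\notin\Theta_i$. Then $Q_i=q_i$ whenever $\theta\in\Theta_i$, and $Q\ge\tilde Q$ gives $\KL(P^*\|Q)\le G$. Hence $G$ equals the stated minimum. Since $Q$ is an allowed law for class $\theta$, the proof of Theorem~\ref{thm:main}(ii) gives the converse. \qed

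\end{document}
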